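# Universal Implicit Bias of Scheduled Learning Rates for Double Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Zhu, Qu and Ma showed that, for commuting measurements, the ratio of two learning rates in a doubly over-parameterized least squares problem acts as the weight in a nuclear plus $\ell_1$ penalty. This paper determines what the same two learning rates can select when they vary in time. We keep the objective, the initialization and the update rule, and we fix the schedule before seeing any data. On generic instances, a piecewise continuous low-rank estimator is the small-initialization limit of gradient descent under some schedule *if and only if* it respects the symmetries of the algorithm. In particular, gradient descent can recover a low-rank matrix from corrupted measurements at the information-theoretic limit, knowing neither the rank nor the sparsity. We further show that, when the signal is the output of any smooth network, a schedule turns least squares into any polynomial loss with logarithmic overhead.

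## 1 Introduction

An over-parameterized model fits its data in many ways, and the optimization algorithm decides which fit is returned. This *implicit bias* favors low rank for the factorization $UU^\top$ [2] and sparsity for the parameterization $g\circ g-h\circ h$ [3]. Both structures occur in robust recovery, where a low-rank matrix $X_\star\succeq0$ is observed through
$$y=\mathcal A(X_\star)+s_\star\in\mathbb R^m \tag{1}$$
with a sparse corruption $s_\star$.

**Implicit bias of discrepant learning rates.** You, Zhu, Qu and Ma [1] combined the two parameterizations and trained them with learning rates $\tau$ and $\alpha\tau$. When the measurement matrices commute, they showed that an interpolating limit of gradient flow from vanishing initialization minimizes $\|X\|_*+\alpha^{-1}\|s\|_1$. A learning rate can thus replace a regularization parameter. Their theorem covers neither robust PCA [4] nor the network models in their experiments, and they asked whether the idea extends to broader families of structures. We study the question behind all three cases: *which estimators can be selected by learning rates alone?*

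**Beyond commuting measurements and small steps.** Without commutativity, gradient flow need not minimize the nuclear norm [5]. Guarantees for over-parameterized robust recovery have been obtained by using an explicit $\ell_1$ loss [6, 7]. Large steps are known to alter the implicit penalty of diagonal networks [8, 9], and per-parameter rates alter the conservation laws of gradient flow [10]. These works describe the bias of particular rates. Abbe and Sandon [11] proved that stochastic gradient descent can emulate general learning algorithms, with the algorithm encoded in the network and its initial weights. Here both are prescribed, and only two scalar sequences are free.

**Overview of results and contributions.**

- *Every estimator.* Schedules realize exactly the equivariant low-rank estimators (Theorem 1). This includes convex and nonconvex regularizers alike (Corollary 1).
- *Optimal recovery.* Recovery succeeds as soon as the clean measurements outnumber the degrees of freedom of $X_\star$, whatever the fraction of corruptions (Corollary 2).
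- *Every loss, for every smooth network.* Here $O(N\log N)$ iterations reproduce the gradient flow of any polynomial loss to accuracy $O(1/N)$ (Theorem 2).

| | Constant ratio [1] | Scheduled rates |
|---|---|---|
| Measurements | commuting | generic, or robust PCA |
| Limit | nuclear plus $\ell_1$ minimizer | any equivariant low-rank estimator |
| Convergence | assumed | proved |
| Steps | infinitesimal | finite, some very large |

These results concern expressive power. Theorem 1 gives no bound on the length of a schedule, and a polynomial bound should not be expected in general, since rank minimization is among its special cases. The loss is not monotone along our schedules.

Steering a family of systems by one control through Lie brackets is an idea from ensemble control [12], also used for neural ODEs [13, 14]. We also use the Newton–Schulz iteration [16] and a noncommutative Stone–Weierstrass argument in the style of Kaplansky [15]. The difficulty here is that learning rates are positive, so the time reversal on which bracket arguments rely must be manufactured.

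## 2 Main Results

### 2.1 Double Over-Parameterization with Scheduled Learning Rates

Let $n\ge3$. An *instance* is a list $\omega=(A_i,y_i)_{i\le m}$ of symmetric $n\times n$ matrices and real numbers. Write $\mathcal A(X)_i=\langle A_i,X\rangle$ and $\mathcal A^*(r)=\sum_ir_iA_i$. The objective of [1] is
$$f(U,g,h)=\tfrac14\|r\|_2^2,\qquad r=\mathcal A(UU^\top)+g\circ g-h\circ h-y. \tag{2}$$
Gradient descent starts from $U_0=\gamma I$, $g_0=h_0=\gamma\mathbf 1$ and iterates
$$U_{k+1}=\big(I-\tau_k\mathcal A^*(r_k)\big)U_k,\quad g_{k+1}=g_k\circ(\mathbf 1-\beta_kr_k),\quad h_{k+1}=h_k\circ(\mathbf 1+\beta_kr_k). \tag{3}$$
Put $X_k=U_kU_k^\top$. A *schedule* is a sequence of positive pairs $(\tau_k,\beta_k)$ that is eventually constant. The method of [1] is the constant schedule $(\tau,\alpha\tau)$.

**Symmetries.** Reordering the measurements does not change $X_k$. Neither does replacing $(A_i,y_i)$ by $(-A_i,-y_i)$, which swaps $g_i$ and $h_i$. Replacing every $A_i$ by $QA_iQ^\top$, with $Q$ orthogonal, replaces $X_k$ by $QX_kQ^\top$. An estimator $\Phi(\omega)$ is *equivariant* if it has these three properties.

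**Generic instances.** An instance is *generic* if:

- **(G1)** the numbers $|y_i|$ are nonzero and distinct;
- **(G2)** $B:=\mathcal A^*(y)$ is invertible and has at least three distinct eigenvalues;
- **(G3)** the traceless parts of the $A_i$ are nonzero and generate the Lie algebra $\mathfrak{sl}_n$ of traceless matrices.

For $m\ge2$, almost every instance is generic (see Appendix C). Condition (G3) also holds for symmetric robust PCA, where the $A_i$ form the standard basis of the symmetric matrices.

A map is *piecewise continuous* if its domain is an increasing union of compact sets on each of which it is continuous. Every semialgebraic map qualifies, because it is continuous on the cells of a finite partition into locally closed sets.

### 2.2 Implicit Bias with Scheduled Learning Rates

**Theorem 1.** *Let $\mathcal D$ be a set of generic instances that is closed under the symmetries. Let $\Phi$ be a piecewise continuous map from $\mathcal D$ to the positive semidefinite matrices of rank less than $n$. The following are equivalent.*

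1. *$\Phi$ is equivariant.*
2. *There is one schedule for each $\gamma>0$, independent of the instance, with the following property. For every $\omega\in\mathcal D$, iteration (3) converges to a global minimizer of (2) for all sufficiently small $\gamma$, and*
$$\lim_{\gamma\to0}\ \lim_{k\to\infty}X_k=\Phi(\omega).$$

The order of limits is that of [1, Theorem 1], but commutativity plays the opposite role. If the $A_i$ commute, every $U_k$ commutes with them and most estimators are out of reach. So some condition like (G3) is needed.

**Intuitions.** While $U$ is frozen, each pair $(g_i,h_i)$ evolves on its own. A large step followed by a descent makes $g_i^2$ forget its history. Further steps shape the residual $r_i$ into a chosen function $\rho(y_i)$, of either sign. A step in $U$ then multiplies it by $I-\tau\sum_i\rho(y_i)A_i$. Commutators of such factors contain the products $\rho(y_i)\rho'(y_j)[A_i,A_j]$, so they combine information from different measurements.

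### 2.3 Implications for Robust Recovery

**Corollary 1.** *Let $\Omega(X,s)$ be semialgebraic and invariant under orthogonal conjugation of $X$ and signed permutation of $s$. There are schedules under which (3) converges, in the sense of Theorem 1, to the solution of*
$$\min\ \Omega(X,s)\quad\text{s.t.}\quad \mathcal A(X)+s=y,\quad X\succeq0, \tag{4}$$
*on every generic instance where this solution is unique and has $\operatorname{rank}X<n$.*

*Proof.* The solution map is equivariant, and it is semialgebraic by the Tarski–Seidenberg theorem. ∎

The choice $\Omega=\|X\|_*+\lambda\|s\|_1$ gives the convex program of [1] for non-commuting measurements. Counting parameters gives more. Let $d(j)=nj-j(j-1)/2$ be the dimension of the set of symmetric matrices of rank $j$.

**Corollary 2.** *There are schedules, depending only on $n$, $m$ and $\gamma$, with the following property. Fix $X_\star\succeq0$ with $0<\operatorname{rank}X_\star<n$ and $s_\star\in\mathbb R^m$ such that*
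$$m>d(\operatorname{rank}X_\star)+\|s_\star\|_0 .$$
*For almost every $\mathcal A$, iteration (3) on the data (1) satisfies $\lim_{\gamma\to0}\lim_{k\to\infty}X_k=X_\star$.*

This is optimal to within one measurement. If the inequality is strictly reversed, a continuum of pairs with the same rank and support explains the data.

**Broader families of structures.** Fix an operator that satisfies (G3) and whose numbers $|\operatorname{tr}A_i|$ are nonzero and distinct. No nontrivial symmetry fixes such an operator, so every estimator $y\mapsto\Phi(y)$ extends equivariantly. Corollary 1 then needs no invariance. It covers group sparsity, total variation and mixtures of any number of semialgebraic structures, with no change to the parameterization.

### 2.4 Extension to Nonlinear Networks

For images, [1] replaces $\mathcal A(UU^\top)$ by a network $\phi(\theta)$, as in the deep image prior [17]. In this setting a schedule can select the loss function at little cost. We first add a known constant to all observations, which only changes the corruption.

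**Theorem 2.** *Let $\phi:\mathbb R^d\to\mathbb R^m$ be $C^2$, let $\ell$ be a polynomial, and let $\mathcal Y\subset\mathbb R^m$ be compact. Suppose that for each $y\in\mathcal Y$ the flow*
$$\dot\theta=-\nabla_\theta\sum_i\ell\big(\phi_i(\theta)-y_i\big),\qquad\theta(0)=\theta_0,$$
*exists on $[0,T]$ and satisfies $\|\phi(\theta(t))-y\|_\infty<E$. Then for every large $N$ there are $\gamma>0$ and a schedule such that the following holds for all $y\in\mathcal Y$. Gradient descent on*
$$\tfrac14\big\|\phi(\theta)+g\circ g-h\circ h-(y+N^4\mathbf 1)\big\|_2^2$$
*from $(\theta_0,\gamma\mathbf 1,\gamma\mathbf 1)$ converges to a global minimizer, and*
$$\|\theta_k-\theta(T)\|\le C_1/N\qquad\text{for all }k\ge C_2N\log N .$$
*Here $C_1$ is independent of $N$ and $y$, and $C_2$ depends only on $E$ and $\deg\ell$.*

Up to the logarithm, this is the rate of Euler's method applied directly to the loss $\ell$. The loss need not be convex. For instance, it may approximate a redescending robust loss on $[-E,E]$.

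## 3 Analysis of the Gradient Descent Dynamics

By the symmetries, it suffices to treat *normalized* instances, those with $0<y_1<\dots<y_m$. Let $\mathcal K$ be a compact set of normalized generic instances that is closed under orthogonal conjugation. Let $\mathcal I=[b_-,b_+]\subset(0,\infty)$ contain all their $y_i$ in its interior. For $\rho\in C(\mathcal I)$, define
$$A_\rho(\omega)=\sum_i\rho(y_i)A_i .$$
The first proposition describes what the corruption variables can do to $U$. It is proved in Appendix A.

**Proposition 1.** *There is a set $\mathcal R\subset C(\mathcal I)$ with the following properties.*

*(a) Nonnegative linear combinations of $\mathcal R$ are dense in $C(\mathcal I)$. The set $\mathcal R$ contains $b\mapsto-b$ and, for each $a\in\mathcal I$, a sequence converging pointwise to the indicator of $\{a\}$.*

*(b) Let $G$ be a finite product of factors $I-tA_\rho$ with $t\ge0$ and $\rho\in\mathcal R$, and let $\sigma,\varepsilon>0$. For every sufficiently small $\gamma$ there is a schedule under which, on all of $\mathcal K$, iteration (3) converges to a global minimizer with $\|U_\infty-\sigma BG\|\le\varepsilon$.*

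The second describes these products. It is proved in Appendix B.

**Proposition 2.** *If $Z:\mathcal K\to\mathfrak{sl}_n$ is continuous and equivariant under orthogonal conjugation, then $e^Z$ is a uniform limit of products $G$ as in Proposition 1(b).*

**Proof of Theorem 1.** The iterates are equivariant, so 2 implies 1.

For the converse, first suppose that $\Phi$ is continuous and equivariant on $\mathcal K$. Fix $\sigma>0$. Since $\Phi$ is singular and positive semidefinite, there is a unique $\lambda(\omega)>0$ with
$$\det(\Phi+\lambda I)=\sigma^{2n}(\det B)^2 .$$
This function is continuous and invariant, and $\lambda\le\sigma^2|\det B|^{2/n}$. The map
$$Z=\tfrac12\log\!\big(\sigma^{-2}B^{-1}(\Phi+\lambda I)B^{-1}\big)$$
is continuous, equivariant, symmetric and traceless. It satisfies $(\sigma Be^Z)(\sigma Be^Z)^\top=\Phi+\lambda I$. Take $\sigma$ small and apply Propositions 2 and 1. For any $\varepsilon>0$ and all small $\gamma$, we obtain a schedule with $\|X_\infty-\Phi\|\le\varepsilon$ on $\mathcal K$.

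In general, write $\mathcal D$ as an increasing union of compact sets on which $\Phi$ is continuous. The symmetry group is compact and $\Phi$ is equivariant, so we may enlarge these sets to be invariant. Let $\mathcal K_j$ be the normalized instances in the $j$th set. The previous paragraph gives $\gamma_j\downarrow0$ such that accuracy $1/j$ on $\mathcal K_j$ is achievable whenever $\gamma\le\gamma_j$. Use those schedules for $\gamma\in(\gamma_{j+1},\gamma_j]$. ∎

## 4 Conclusion

A constant ratio of learning rates tunes one regularization weight. A schedule of the same two rates can select any equivariant low-rank estimator on generic instances. Hence no preference among such estimators can be attributed to the parameterization (2) and small initialization alone. Two questions remain open: which estimators arise from schedules that decrease the loss monotonically, and whether every polynomial-time estimator has a schedule of polynomial length.

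## References

[1] C. You, Z. Zhu, Q. Qu, Y. Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. NeurIPS, 2020.

[2] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.

[3] T. Vaškevičius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.

[4] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM, 2011.

[5] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[6] L. Ding, L. Jiang, Y. Chen, Q. Qu, Z. Zhu. Rank overspecified robust matrix recovery: subgradient method and exact recovery. arXiv:2109.11154.

[7] J. Ma, S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery. arXiv:2202.08788.

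[8] M. S. Nacson, K. Ravichandran, N. Srebro, D. Soudry. Implicit bias of the step size in linear diagonal neural networks. ICML, 2022.

[9] A. Sanyal, T. Jacobs, R. Burkholz. Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120.

[10] P. Leroy, M. Nurisso, F. Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200.

[11] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[12] J.-S. Li, N. Khaneja. Control of inhomogeneous quantum ensembles. Phys. Rev. A, 2006.

[13] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. SIAM J. Math. Data Sci., 2020.

[14] A. Agrachev, A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. J. Dyn. Control Syst., 2022.

[15] I. Kaplansky. The structure of certain operator algebras. Trans. AMS, 1951.

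[16] N. Higham. *Functions of Matrices*. SIAM, 2008.

[17] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR, 2018.

[18] N. Jacobson. *Lie Algebras*, Chapters IX–X. Interscience, 1962.

[19] A. Gleason. Spaces with a compact Lie group of transformations. Proc. AMS, 1950.

[20] Y. Eldar, D. Needell, Y. Plan. Uniqueness conditions for low-rank matrix recovery. Appl. Comput. Harmon. Anal., 2012.

## Appendix A. Proof of Proposition 1

We allow zero learning rates for now and remove them at the end. Fix a coordinate $i$ and write $p=g_i^2$, $q=h_i^2$ and $b=y_i-\langle A_i,X\rangle$, so that $r=p-q-b$. A step with $\tau=0$ leaves $b$ fixed and gives
$$p'=p(1-\beta r)^2,\qquad q'=q(1+\beta r)^2,\qquad (gh)'=gh\,(1-\beta^2r^2), \tag{5}$$
$$r'=r\big[1-2\beta(p+q)+\beta^2r(p-q)\big]. \tag{6}$$
When $q=0$, this is the scalar map $T_\beta(p)=p(1-\beta(p-b))^2$. We use the following terms for the scalar map.

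- A *live set* is a compact subset of $\{(p,b):p>0,\ b\in\mathcal I,\ p\ne b\}$.
- A *word* is a finite sequence of rates $\beta$. It is *regular* on a live set if $\beta|p-b|\ne1$ at every step, from every starting point in the set.
- A *profile* is a continuous $\bar p:\mathcal I\to(0,\infty)$ with $\bar p(b)\ne b$ for all $b$. It is *attainable* if, for every live set and every $\delta>0$, some regular word carries each point $(p,b)$ of the set to within $\delta$ of $\bar p(b)$.

Let $\mathcal R$ be the closure in $C(\mathcal I)$ of the functions $\lambda(\bar p(b)-b)$, with $\lambda>0$ and $\bar p$ attainable.

**Proof of Proposition 1.** Part (a) is Lemma 3 below. For (b), after approximating the factors we may assume that $G=G_J\cdots G_1$, where $G_j=I-t_jA_{\rho_j}$ and $\rho_j=\bar p_j-b$ with $\bar p_j$ attainable. Take $\delta$ so small that the sets
$$\mathcal C_j=\{(p,b):b\in\mathcal I,\ |p-\bar p_j(b)|\le\delta\},\qquad 1\le j\le J,$$
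are live. The schedule begins with three stages.

1. Run the word of Lemma 4. Every coordinate enters a fixed live set $\mathcal C_0$, with $0<q\le C\gamma^\kappa$.
2. For $j=1,\dots,J$, run a regular word carrying $\mathcal C_{j-1}$ to within $\delta/2$ of $\bar p_j$. Then take one step with $(\tau,\beta)=(t_j,0)$.
3. Run a regular word carrying $\mathcal C_J$ into $\{p\le\delta\}$, which exists by Lemma 2. Then take one step with $(\tau,\beta)=(\sigma/\gamma,0)$.

Apart from the last step, stages 2 and 3 consist of finitely many steps that do not depend on $\gamma$. By induction over them, $p$ stays bounded, $q=O(\gamma^\kappa)$ and $U=O(\gamma)$. Hence $b=y_i+O(\gamma^2)$.

By uniform continuity, for small $\gamma$ every coordinate lies in $\mathcal C_j$ both before and after the $j$th step in $U$. For the same reason $\beta|r|\ne1$ at every step, so $gh\neq0$ by (5).

The residual used in the $j$th step in $U$ is $\rho_j(y_i)+O(\delta)$. The residual used in the last step is $-y_i+O(\delta)$. Therefore, uniformly on $\mathcal K$,
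$$U=\Big(I+\tfrac\sigma\gamma\big(B+O(\delta)\big)\Big)\,\gamma\big(G+O(\delta)\big)=\sigma BG+O(\delta+\gamma),$$
with constants independent of $\delta$ and $\gamma$. Choose $\delta$, and then $\gamma$, to make the error less than $\varepsilon/2$.

For each fixed $\gamma$, this bound and the condition $g_ih_i\ne0$ survive when the finitely many zero rates are replaced by small positive ones. Lemma 5 supplies the constant tail. ∎

The next lemma is a rescaled Newton–Schulz iteration. It uses
$$F(z)=\tfrac14z(3-z)^2=1-\tfrac14(1-z)^2(4-z).$$

**Lemma 1 (flattening).** *Let $P_j=(4/9)^jP_0$, $\beta_j=1/(3P_j)$ and $p_{j+1}=p_j(1-\beta_j(p_j-b_j))^2$, where $0\le b_j\le\bar b$. Suppose that $P_L\ge4\bar b$ and $P_{L_0}\le p_0\le P_0$ for some $L_0\le L$. Then for $j\le L$,*
$$P_L/3\le p_j\le3P_j/2,\qquad\beta_j|p_j-b_j|\le1/2,$$
*and $|p_L/P_L-1|\le(2/3)^{L-L_0}+6\bar b/P_L$.*

*Proof.* Put $z_j=p_j/P_j$, so that $z_{j+1}=\frac14z_j(3-z_j+b_j/P_j)^2$. If $z_j\le3/2$, then
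$$0\le z_{j+1}-F(z_j)\le2\bar b/P_L\le1/2 .$$
Since $F\le1$ on $[0,3/2]$, we get $z_j\le3/2$ for all $j$. Hence $\beta_jp_j\le1/2$ and $\beta_j|p_j-b_j|\le1/2$.

The inequality $(1-x)^{-2}\le1+6x$ on $[0,1/2]$ gives $1/p_{j+1}\le1/p_j+2/P_j$. Summing, $1/p_j\le1/P_{L_0}+2/P_j$. Thus $p_j\ge P_L/3$, and $z_j\ge1/3$ for $j\ge L_0$. For such $j$,
$$|1-z_{j+1}|\le(1-z_j)^2+2\bar b/P_L\le\tfrac23|1-z_j|+2\bar b/P_L .$$
Iterating proves the last claim. ∎

**Lemma 2 (reset).** *For every live set and all $c,\delta>0$, some regular word carries the set to within $\delta$ of $c$.*

*Proof.* Let $M_-$ and $M_+$ be the minimum and maximum of $p(p-b)^2$ on the set, and let $\bar b=\max(1,b_+)$. Choose $L_0$ with $(9/4)^{L_0}\ge9M_+/M_-$. For a large $P$, set $L=L_0+\lceil\log_{3/2}P\rceil$ and $P_0=(9/4)^LP$.

Take a first step whose rate satisfies $9\beta^2M_+/4=P_0$. For large $P$ we have $\beta|p-b|\ge2$, so the new value of $p$ lies in $[\beta^2M_-/4,\ 9\beta^2M_+/4]\subset[P_{L_0},P_0]$. The $L$ steps of Lemma 1 then give $p=P+O(\bar b)$. A last step with rate $(1-\sqrt{c/P})/P$ gives
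$$p=\big(P+O(\bar b)\big)\Big(\sqrt{c/P}+O(\bar b/P)\Big)^2 . \tag{7}$$
This tends to $c$ as $P\to\infty$, and the word is regular for large $P$. ∎

**Lemma 3 (available residuals).** *The set $\mathcal R$ has the properties in Proposition 1(a).*

*Proof.* By Lemma 2, every positive constant $c\notin\mathcal I$ is attainable. Letting $c\to0$ gives $-b\in\mathcal R$. By uniform continuity, if $\bar p$ is attainable, $\beta|\bar p-b|\ne1$ on $\mathcal I$, and $T_\beta\bar p$ is a profile, then $T_\beta\bar p$ is attainable.

Call a strictly positive $v\in C(\mathcal I)$ *large* if it is a uniform limit of $\bar p_j/\lambda_j$, with $\bar p_j$ attainable and $\lambda_j\to\infty$. Large functions belong to $\mathcal R$. Their positive multiples and strictly positive uniform limits are large. If $v$ is large, $t>0$ and $tv\ne1$ on $\mathcal I$, the rates $t/\lambda_j$ show that $v(1-tv)^2$ is large. Letting $t\to\infty$ shows that $v^3$ is large.

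Let $\mathcal I'$ be a compact interval containing $\mathcal I$ in its interior. Take $c$ so large that $w(b)=(c-b)^2$ is decreasing on $\mathcal I'$ and $\max w<2\min w$ there. Since $T_\beta c/(c\beta^2)\to w$ as $\beta\to\infty$, the function $w$ is large. Taking $t=1/(3w(a))$ shows that
$$k_a(b)=F\big(w(b)/w(a)\big)$$
is large for each $a\in\mathcal I'$. So is $k_a^M$ whenever $M$ is a power of 3. Now $k_a(a)=1$ and $0<k_a<1$ elsewhere, which gives the required sequences.

In the variable $\log w$, the functions $k_a^M$ are translates of $x\mapsto F(e^x)^M$, $|x|\le\log2$. After normalization these form an approximate identity as $M\to\infty$. So the closed convex cone generated by $\mathcal R$ contains every nonnegative function in $C(\mathcal I)$. Finally, any $v\in C(\mathcal I)$ equals $(v+Cb)+C(-b)$, and $v+Cb\ge0$ for large $C$. ∎

**Lemma 4 (warm-up).** *There are a live set $\mathcal C_0$ and constants $\kappa,C>0$, depending only on $\mathcal I$, with the following property. For every small $\gamma$, some word of length at most $C\log(1/\gamma)$ carries $g=h=\gamma$, under (5) and for all $b\in\mathcal I$, to a state with $(p,b)\in\mathcal C_0$ and $0<q\le C\gamma^\kappa$.*

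*Proof.* Take $\lfloor\log_4(1/\gamma)\rfloor$ steps with $\beta=1/(2b_+)$. By induction, $q\le p\le\gamma$ and $-b_+\le r\le-b_-/2$. Each step multiplies $p$ by a factor between $(1+b_-/(4b_+))^2$ and $9/4$. So at the end $p\ge\gamma^{2-\kappa}$ for some $\kappa\in(0,1)$, while $0<gh\le\gamma^2$.

Next take one step with $\beta=\gamma^{\kappa/4-1}$. By (5),
$$\tfrac14b_-^2\gamma^{-\kappa/2}\le p\le C\gamma^{-1},\qquad0<|gh|\le b_+^2\gamma^{\kappa/2}.$$

Finally, apply Lemma 1 with $b_j=b+q_j$, $\bar b=2b_+$, $P_L=8b_+$ and $L_0=L=O(\log(1/\gamma))$. The hypothesis on $b_j$ holds by induction. Indeed, the earlier steps have $\beta|r|\le1/2$, so $|gh|$ stays nonzero and does not grow. They also give $p_j\ge8b_+/3$, so $q_j=(gh)^2/p_j\le C\gamma^\kappa\le b_+$. The word ends in $\mathcal C_0=[8b_+/3,\,12b_+]\times\mathcal I$. ∎

**Lemma 5 (convergence).** *Let $\phi$ be a $C^1$ signal model, and consider a compact set of states $(\theta,g,h,y)$ with all $g_ih_i\ne0$. For sufficiently small constants $\beta>0$ and $\tau/\beta>0$, gradient descent from each state converges to a point with $r=0$, and $\theta$ moves by $O(\tau/\beta)$.*

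*Proof.* Let $c_0>0$ be the minimum of $|g_ih_i|$ on the set. Suppose that so far $\|r\|_\infty$ has not increased, each $|g_ih_i|$ is within a factor 2 of its initial value, and $\theta$ has moved by at most 1. Since $2|gh|\le p+q\le|p-q|+2|gh|$, the quantity $p+q$ is bounded and at least $c_0$. By (6),
$$\|r'\|_\infty\le(1-\beta c_0+C\tau)\|r\|_\infty\le(1-\beta c_0/2)\|r\|_\infty .$$
Hence $\sum_k\beta^2\|r_k\|_\infty^2=O(\beta)$ and $\sum_k\tau\|r_k\|_\infty=O(\tau/\beta)$. Together with (5), these bounds maintain the three suppositions. The residuals are summable, so all variables converge. ∎

## Appendix B. Proof of Proposition 2

We use three standard facts.

- **(F1)** Every automorphism of $\mathfrak{sl}_n(\mathbb R)$ is $Z\mapsto PZP^{-1}$ or $Z\mapsto-PZ^\top P^{-1}$, with $P$ real and invertible [18]. If it commutes with transposition, $P^\top P$ is scalar, so $P$ can be taken orthogonal. Let $\Gamma$ be the compact group of automorphisms with orthogonal $P$.
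- **(F2)** A subalgebra of $\mathfrak{sl}_n\oplus\mathfrak{sl}_n$ that projects onto both summands is everything or the graph of an automorphism. This is Goursat's lemma for a simple algebra.
- **(F3)** A free action of a compact Lie group on a metric space has local cross-sections [19].

**Proof of Proposition 2.** Let $\mathcal S$ be the closure of the products $G$ in $C(\mathcal K,\mathbb R^{n\times n})$. It is a semigroup of equivariant functions and is closed under transposition. Define
$$\mathcal W=\{Z:e^{tZ}\in\mathcal S\text{ for all }t\ge0\},\qquad\mathfrak L=\mathcal W\cap(-\mathcal W).$$
If $M(t)\in\mathcal S$ and $M(t)=I+tZ+o(t)$ as $t\downarrow0$, then $M(t/j)^j\to e^{tZ}$, so $Z\in\mathcal W$. Applying this to products and group commutators shows that $\mathcal W$ is a closed convex cone and $\mathfrak L$ is a closed Lie algebra. Also, $\mathcal W$ is invariant under conjugation by $e^Z$ for $Z\in\mathfrak L$.

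Let $\mathfrak L_0$ consist of the traceless elements of $\mathfrak L$. It suffices to verify the hypotheses of Lemma 6 below for $\mathfrak L_0$ and the group of orthogonal conjugations.

*Step 1: generators.* For $\rho\in\mathcal R$ we have $-A_\rho\in\mathcal W$. By Proposition 1(a), $A_v\in\mathfrak L$ for every $v\in C(\mathcal I)$. Moreover,
$$(I-\sqrt tA_\rho)\,e^{\sqrt tA_\rho}=I-\tfrac t2A_\rho^2+o(t),$$
so $-A_\rho^2\in\mathcal W$ for $\rho\in\mathcal R$.

*Step 2: commutators.* Let $\omega^\circ$ be $\omega$ with each $A_i$ replaced by its traceless part. The group $\Gamma$ acts on such instances through their matrices. Let $\mathcal K^\circ$ be the union of the orbits of $\omega^\circ$ for $\omega\in\mathcal K$. On this compact set, let $\mathfrak L_1$ be the closed span of the iterated commutators, of length at least two, of the functions $A_v$. Commutators ignore multiples of $I$, so every element of $\mathfrak L_1$ pulls back to an element of $\mathfrak L_0$.

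By (G3) and $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$, evaluation of $\mathfrak L_1$ at one point is onto. Suppose that evaluation at a pair $\nu=(A_i,y_i)$, $\nu'=(A'_i,y'_i)$ in $\mathcal K^\circ$ is not onto. By (F2), some automorphism $\psi$ satisfies $A_v(\nu')=\psi(A_v(\nu))$ for all $v$. It maps a generating set of symmetric matrices to symmetric matrices, so it commutes with transposition and lies in $\Gamma$.

The matrices in both instances are nonzero, and their observations are distinct and sorted. Taking $v$ supported near a single point therefore gives $y'=y$ and $A'_i=\psi(A_i)$. So $\nu'=\psi\nu$. By Lemma 6, $\mathfrak L_1$ consists of all continuous $\Gamma$-equivariant maps $\mathcal K^\circ\to\mathfrak{sl}_n$.

*Step 3: second-order elements.* Commutators cannot see the traces of the $A_i$, and they carry an unwanted symmetry under $A_i\mapsto-A_i$. We use the elements $-A_\rho^2$ to remove both defects.

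Fix $\omega\in\mathcal K$ and orthonormal vectors $u_1,u_2,u_3$. By (G3), $\Gamma$ acts freely on $\mathcal K^\circ$. By (F3), there is a continuous equivariant map $\Pi$ from an invariant neighborhood of $\omega^\circ$ to $\Gamma$, with $\Pi(\omega^\circ)=\mathrm{id}$. Take invariant continuous cutoffs $\chi,\tilde\chi$ supported in this neighborhood, with $\chi(\omega^\circ)=1$ and $\tilde\chi=1$ on the support of $\chi$. By Step 2, the functions
$$D=\chi\cdot\Pi\big[u_1u_2^\top\big],\qquad R=\pi\,\tilde\chi\cdot\Pi\big[u_1u_3^\top-u_3u_1^\top\big]$$
pull back to elements of $\mathfrak L_0$. At every point, $D$ has rank at most one, $D^2=0$, and $e^RDe^{-R}=-D$.

Conjugating $-A_\rho^2$ by $e^{tD}=I+tD$ gives
$$\lim_{t\to\infty}t^{-2}(I+tD)(-A_\rho^2)(I-tD)=DA_\rho^2D=\operatorname{tr}(DA_\rho^2)\,D\in\mathcal W .$$
Conjugating by $e^R$ changes the sign of this element. Hence
$$\operatorname{tr}(DA_\rho^2)\,D\in\mathfrak L_0\qquad\text{for all }\rho\in\mathcal R. \tag{8}$$

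*Step 4: separation.* Evaluation of $\mathfrak L_0$ at one point is onto, by Step 2. Suppose that evaluation at $(\omega,\omega')$ is not onto. By (F2), its image is the graph of an automorphism $\psi$. This image contains that of $\mathfrak L_1$, so Step 2 gives $\psi\in\Gamma$ and $\omega'^\circ=\psi\omega^\circ$. Thus $y'=y$ and
$$Q^\top A_i'Q=\varsigma A_i+t_iI$$
for an orthogonal $Q$ and real $t_i$. Here $\varsigma=1$ or $-1$ according to the two cases of (F1).

The element (8) respects the graph, so $\operatorname{tr}\big(\psi(D_0)A_\rho(\omega')^2\big)=\operatorname{tr}\big(D_0A_\rho(\omega)^2\big)$ for $D_0=u_1u_2^\top$. Such matrices span $\mathfrak{sl}_n$. Therefore $\varsigma Q^\top A_\rho(\omega')^2Q-A_\rho(\omega)^2$ is a multiple of $I$. With $t_\rho=\sum_i\rho(y_i)t_i$, this says
$$(\varsigma-1)A_\rho(\omega)^2+2t_\rho A_\rho(\omega)\in\mathbb RI\qquad\text{for all }\rho\in\mathcal R .$$

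For $\rho(b)=-b$, the matrix $A_\rho=-B$ has at least three distinct eigenvalues by (G2). This forces $\varsigma=1$. Letting $\rho$ tend to the indicator of $\{y_i\}$ then gives $t_iA_i\in\mathbb RI$, so $t_i=0$ by (G3). Hence $\omega'$ is an orthogonal conjugate of $\omega$, and Lemma 6 applies. ∎

**Lemma 6 (Stone–Weierstrass).** *Let a closed subgroup of $\Gamma$ act continuously on a compact metric space. Let $\mathfrak M$ be a closed Lie algebra of continuous equivariant maps from this space to $\mathfrak{sl}_n$, closed under transposition. Suppose that evaluation at each point is onto $\mathfrak{sl}_n$, and evaluation at any two points in different orbits is onto $\mathfrak{sl}_n\oplus\mathfrak{sl}_n$. Then $\mathfrak M$ contains every continuous equivariant map.*

*Proof.* Let $\mathfrak B$ be the closed unital algebra of operator-valued functions generated by $\operatorname{ad}Z$ for $Z\in\mathfrak M$. Then $\mathfrak B\mathfrak M\subset\mathfrak M$. Since $(\operatorname{ad}Z)^*=\operatorname{ad}Z^\top$, the algebra $\mathfrak B$ is closed under adjoints. It is also closed under continuous functions of its self-adjoint elements.

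Take $\omega,\omega'$ in different orbits. Choose $Z_a\in\mathfrak M$ that form a basis at $\omega$ and vanish at $\omega'$. Then $\sum_a(\operatorname{ad}Z_a)^*\operatorname{ad}Z_a$ is positive definite at $\omega$ and zero at $\omega'$. A cutoff function of it equals $\mathrm{Id}$ near $\omega$ and $0$ near $\omega'$.

Now let $S_0,S_1$ be disjoint closed invariant sets. For $\omega\in S_1$, a finite product of such elements gives $\Lambda_\omega\in\mathfrak B$ that equals $\mathrm{Id}$ near $\omega$ and $0$ on $S_0$. Sum $\Lambda_\omega^*\Lambda_\omega$ over a finite cover of $S_1$ and apply $\min(\cdot,1)$. This gives $\Lambda\in\mathfrak B$ with $0\preceq\Lambda\preceq\mathrm{Id}$, equal to $0$ on $S_0$ and to $\mathrm{Id}$ on $S_1$.

Let $\chi$ be an invariant continuous function with values in $[0,1]$. Apply this construction to $\{\chi\le(j-1)/M\}$ and $\{\chi\ge j/M\}$ for $j=1,\dots,M$. The average of the results is within $1/M$ of $\chi\,\mathrm{Id}$. Hence $\chi\mathfrak M\subset\mathfrak M$.

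Finally, let $Z$ be continuous and equivariant. For each $\omega$, choose $Z_\omega\in\mathfrak M$ that agrees with $Z$ at $\omega$. The sets $\{\|Z_\omega-Z\|_F<\varepsilon\}$ form an invariant open cover. Gluing finitely many $Z_\omega$ by an invariant partition of unity gives an element of $\mathfrak M$ within $\varepsilon$ of $Z$. ∎

## Appendix C. Proofs of Corollary 2 and Theorem 2

**Proof of Corollary 2.** Apply Corollary 1 with $\Omega(X,s)=d(\operatorname{rank}X)+\|s\|_0$.

*Genericity.* Since $X_\star\ne0$, each of (G1)–(G3) can fail only on the zero set of a nonzero polynomial in $\mathcal A$. This is clear for (G1). For (G2), test with a generic $A_1$ and all other $A_i=0$. For (G3), test with a diagonal $A_1$ whose differences of diagonal entries are all distinct, and with $A_2=\mathbf 1\mathbf 1^\top$. Polynomials in $\operatorname{ad}A_1$ applied to $A_2$ give every off-diagonal matrix unit, and these generate $\mathfrak{sl}_n$.

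*Uniqueness.* We count dimensions, as in [20]. Suppose that $(X,s)\ne(X_\star,s_\star)$ is feasible and $\Omega(X,s)\le\Omega(X_\star,s_\star)<m$. Then $X\ne X_\star$. With $j=\operatorname{rank}X$ and $S=\operatorname{supp}s$,
$$\langle A_i,X-X_\star\rangle=s_{\star,i}\qquad\text{for all }i\notin S .$$
For fixed $X$, these equations define an affine set of operators of codimension $m-|S|>d(j)$. As $X$ ranges over a semialgebraic set of dimension $d(j)$, the union of these sets has positive codimension. There are finitely many pairs $(j,S)$. So for almost every $\mathcal A$, the pair $(X_\star,s_\star)$ is the unique solution of (4). ∎

For the optimality claim, suppose that there are fewer than $d(\operatorname{rank}X_\star)$ clean measurements. Almost surely they are linearly independent on the tangent space at $X_\star$ of the fixed-rank manifold. The implicit function theorem then gives a solution set of positive dimension.

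**Proof of Theorem 2.** Put $H=N^4$. In each coordinate write $e=\phi_i(\theta)-y_i$ and $u=e+E+1$. Then $b=H-e$, and $1\le u\le2E+1$ while $|e|\le E$. Expand $\ell'(e)=\sum_ja_ju^j$. We write $x\doteq x'$ for $x=x'(1+O(1/N))$. Assume for now that $q\le1/N$ throughout.

Since $p-q=H-e+r$, equation (6) gives two operations.

- *Scaling by $\lambda<1$.* If $|r|\le H$, the rate $\beta=(1-\lambda)/(2H)$ multiplies $r$ by
$$\lambda+O\!\left(\frac{(1+|\lambda|)+(1+|\lambda|)^2|r|}{H}\right).$$
- *Reading.* If $r=O(1/N)$, the rate $\beta=1/(2(H+E+1))$ multiplies $r$ by $(u+O(1/N))/(H+E+1)\doteq u/H$.

Begin with Lemma 4 for $\mathcal I=[1/2,2]$, applied to $(p,q,b)/H$ with rates $\beta H$. Then perform $N$ rounds. Each round runs the following cycle once for every $j$ with $a_j\ne0$.

1. Run the word of Lemma 2 with $c=H+N$, $\bar b=2H$ and $P=H^4$. Lemma 1 allows $b_j=b+q_j$, so (7) still holds. It gives $r\doteq N$.
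2. Scale by $N^{-2}$, so that $r\doteq1/N$.
3. Repeat $j$ times: read, then scale by $-H$. Now $r\doteq(-u)^j/N$.
4. Scale by $-N$, and then by $-1$ if needed, so that $r\doteq\operatorname{sign}(a_j)u^j$.
5. Take one step with $(\tau,\beta)=(2|a_j|T/N,\,0)$.

The last step changes $\theta$ by
$$-\frac TN\sum_ia_ju_i^j\,\nabla\phi_i(\theta)+O(N^{-2}),$$
and changes $r$ by $O(1/N)$. So the next cycle starts with $p\asymp H$ and $1/2\le|r|\le2(2E+1)^{\deg\ell}$. The first cycle starts with $p\asymp r\asymp H$. In both cases, the ratio $M_+/M_-$ in Lemma 2 is bounded in terms of $E$ and $\deg\ell$. Each cycle therefore takes $O(\log N)$ steps.

One round is an Euler step of length $T/N$ for the target flow, up to an error $O(N^{-2})$. This holds uniformly on a compact neighborhood of the trajectories on which $|e|<E$. By the discrete Grönwall inequality, the iterates stay in that neighborhood for large $N$ and end within $O(1/N)$ of $\theta(T)$.

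It remains to bound $q$. By (5), the first step of a cycle multiplies $q$ by at most $N^{O(1)}$. Every other step has $\beta|r|<1$ and multiplies $q$ by at most 4. The total growth is $N^{O(N)}$. By Lemma 4, the choice $\log(1/\gamma)=CN\log N$ keeps $q\le1/N$, and the warm-up then takes $O(N\log N)$ steps. For large $N$, the constants in these step counts depend only on $E$ and $\deg\ell$.

No step has $\beta|r|=1$, so $g_ih_i\ne0$ at the end. Replace the zero rates by sufficiently small positive ones, and append the constant tail of Lemma 5 with $\tau/\beta$ so small that $\theta$ moves by at most $1/N$. ∎
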